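# Projective Rigidity of Bounded Solution Sets of $P_*$-Semidefinite Complementarity Problems with Coupled Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which nonempty compact sets are solution sets of semidefinite complementarity problems with a continuous $P_*$-mapping. For two blocks, we answer this for every set of positive semidefinite matrices whose Hausdorff dimension is at least two less than the sum of the dimensions of its block projections. Such a set occurs if and only if it is the image of a compact convex set under a map that is fractional-linear in each block. The number two cannot be lowered. For $m$ blocks, a bounded solution set has this form as soon as it has, at a single point, a tangent space satisfying a rank condition. If all blocks have order at least two, that condition holds for almost every subspace of dimension at least two and codimension at least $2m-2$. No differentiability of the mapping is assumed.

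## Keywords

Semidefinite Complementarity Problem, $P_*$-Mapping, Solution Set, Convexity, Projective Rigidity

## 1. Introduction

Let $\mathbb S$ be the space of real symmetric block-diagonal matrices with $m\ge2$ blocks of orders $n_1,\dots,n_m$, equipped with the trace inner product. Put $N=\dim\mathbb S$, let $S_+$ be the positive semidefinite cone, and write $X_i$ for the $i$-th block of $X$. Given $F:\mathbb S\to\mathbb S$, the semidefinite complementarity problem (SDCP) has the solution set

$$Z=\{X\in\mathbb S:\ X\succeq0,\ F(X)\succeq0,\ \langle X,F(X)\rangle=0\}.\tag{1.1}$$

The problem is strictly feasible if $F(X^0)\succ0$ for some $X^0\succeq0$. By the main theorems of Chen, Chen and Han [1], $Z$ is then nonempty and bounded whenever $F$ is continuous and satisfies a blockwise $P_*$ inequality. Our question is what shape this set can have.

For monotone mappings the solution set is convex [2]. It is also convex for affine $P_*$-mappings with scalar blocks, because $P_*$-matrices are column sufficient [3] [4]. Recent work on that linear class concerns the size of the $P_*$ constant and its reduction by scaling [5]. For nonlinear mappings, the closest results known to us are topological: with scalar blocks, a bounded solution set is connected even under the weaker $P_0$ condition [6] [7].

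The setting of [1] allows nonlinearity and matrix blocks together, and this combination produces an algebraic constraint. We show that $Z$ need not be convex, but that sufficient coupling between its blocks forces it to be a convex set seen through a separate projective map in each block. The coupling can be tested on one tangent space (Theorem 3.1), or by the dimensions of projections of $Z$ (Theorem 3.3). Conversely, every such projective image of a compact convex set that lies in $S_+$ is the solution set of a strictly feasible problem (Theorem 3.2). For two blocks the dimension threshold is sharp (Theorem 3.4). We take nonemptiness and boundedness as hypotheses, so the proofs do not depend on [1].

Three ideas have precedents in geometry. The rigidity is analogous to the local fundamental theorem of projective geometry, by which injective interval-preserving maps of a convex domain of dimension at least two are fractional-linear [8]. We do not use that theorem, and here no block need determine any other. The weights in Theorem 3.2 are suggested by the projective invariance of infinitesimal rigidity [9]. The use of a maximal coordinate projection in Lemma 3.3 is similar to the treatment of monotone maps in [10].

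Section 2 contains the definitions and the cited tools. Section 3 proves four lemmas and then the theorems. Section 4 records what remains open.

## 2. Preliminaries

We use the following two standard results.

**Proposition 2.1** (*Hartman–Stampacchia; see* [2]) *If $C$ is a nonempty compact convex set in a Euclidean space and $H$ is a continuous map from $C$ into that space, then some $c\in C$ satisfies $\langle H(c),c'-c\rangle\ge0$ for all $c'\in C$.*

**Proposition 2.2** [11] *Projections of semialgebraic sets are semialgebraic, and a semialgebraic set with empty interior is nowhere dense. If the projection of a semialgebraic set $A\subset\mathbb R^p\times\mathbb R^q$ to $\mathbb R^p$ has interior points, then $A$ contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^p$.*

**Definition 2.1** *Let $\gamma\ge0$ and $K=1+\gamma$. A mapping $F$ is a $P_*$-mapping with constant $\gamma$ if for all $X,Y\in\mathbb S$ there is $d\in[1,K]^m$ such that*

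$$\sum_i d_i\langle X_i-Y_i,F_i(X)-F_i(Y)\rangle\ge0.\tag{2.1}$$

This is equivalent to Definition 2.1 of [1], since the best choice gives weight $K$ to the positive terms and weight $1$ to the others. Any positive weights with all ratios at most $K$ may be used in (2.1).

**Definition 2.2** *A blockwise projective image is a set $\pi(C)\subset\mathbb S$, where $C$ is a nonempty compact convex set in a Euclidean space and*

$$\pi_i(c)=A_i(c)/\ell_i(c),\qquad i=1,\dots,m.$$

*Here $A_i$ is an affine map into the $i$-th block, and $\ell_i$ is a real affine function that is positive on $C$.*

The tangent cone of $Z$ at $\bar X\in Z$ consists of all limits of $(X^\nu-\bar X)/t_\nu$ with $X^\nu\in Z$ and $t_\nu\downarrow0$. For a subset $Z$ of $\mathbb S$, we write $Z_i$ and $Z_{ij}$ for its projections to one and two blocks. Dimension means Hausdorff dimension.

For $a\in\mathbb R^m$ and $u\in\mathbb S$, put $a\cdot u=\operatorname{diag}(a_1u_1,\dots,a_mu_m)$. Products and quotients in $\mathbb R^m$ are entrywise, and a vector is *constant* if it is a multiple of $\mathbf 1=(1,\dots,1)$. For a subspace $T\subset\mathbb S$ and $u,w\in T$, define

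$$L(u,w)=\{a\cdot u+b\cdot w:\ a,b\in\mathbb R^m\},\qquad r(u,w)=\dim(T+L(u,w))-\dim T.$$

Thus $r(u,w)$ is the rank of $(a,b)\mapsto a\cdot u+b\cdot w$ modulo $T$. Pairs of constant vectors lie in the kernel. Hence $r(u,w)\le2m-2$, with equality exactly when

$$a\cdot u+b\cdot w\in T\quad\Longrightarrow\quad a\text{ and }b\text{ are constant}.\tag{2.2}$$

**Definition 2.3** *The subspace $T$ is tight if some $u,w\in T$ satisfy* (2.2).

Put $\rho(u)=\max_{w\in T}r(u,w)$. Rank is detected by minors, so this maximum is attained on a dense open cone of vectors $w$. Since $r$ is symmetric, for tight $T$ the set

$$G=\{u\in T:\rho(u)=2m-2\}$$

is a dense open cone in $T$. By (2.2),

$$u\in G,\ \ a\cdot u\in T\quad\Longrightarrow\quad a\text{ is constant}.\tag{2.3}$$

**Proposition 2.3** *If all $n_i\ge2$ and $2\le k\le N-2m+2$, then almost every $k$-dimensional subspace of $\mathbb S$ is tight.*

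**Proof.** Take generic $u,w,v^3,\dots,v^k\in\mathbb S$, and regard their blocks as elements of $\mathbb S$. The $2m+k-2\le N$ vectors $u_1,w_1,\dots,u_m,w_m,v^3,\dots,v^k$ are linearly independent. Hence (2.2) holds for $T=\operatorname{span}(u,w,v^3,\dots,v^k)$. ∎

## 3. Main Result

We begin with four lemmas. In the first three, $F$ is a continuous $P_*$-mapping with constant $\gamma=K-1$, and its solution set $Z$ is nonempty and bounded, hence compact. The first lemma replaces the separation theorem for convex sets.

**Lemma 3.1** *Let $B=B_1\times\dots\times B_m$ be a product of nonempty compact convex sets, one in each block, with $B\cap Z=\varnothing$. Then there is $V\in\mathbb S$ such that every $X\in Z$ admits $d\in[1,K]^m$ with*

$$\sum_i d_i\langle V_i,b_i-X_i\rangle>0\qquad\text{for all }b\in B.\tag{3.1}$$

**Proof.** Choose $R$ larger than the norm of every element of $B\cup Z$, and let $C=\{X\succeq0:\|X_i\|\le R\text{ for all }i\}$. Let $\Pi_B$ be the Euclidean projection onto $B$. Proposition 2.1 gives $W\in C$ such that, with $V=\Pi_B(W)-W$,

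$$\langle F(W)-V,X-W\rangle\ge0\qquad(X\in C).$$

Since $C$ is a product, this inequality holds in each block separately. If $V=0$, then $W\in B$, the norm constraints are inactive at $W$, and $W\in Z$. This is excluded, so $V\ne0$.

Let $X\in Z$. Then $\langle F_i(X),X_i-W_i\rangle\le0$, and therefore

$$\langle X_i-W_i,F_i(X)-F_i(W)\rangle\le\langle V_i,W_i-X_i\rangle .$$

By (2.1), $\sum_i d_i\langle V_i,W_i-X_i\rangle\ge0$ for some $d\in[1,K]^m$. The projection inequality gives $\langle V_i,b_i-W_i\rangle\ge\|V_i\|^2$ for $b\in B$. Adding these inequalities with weights $d_i$ yields (3.1). ∎

**Lemma 3.2** (a) *Let $X,Y\in Z$, $t\in(0,1)$ and $j\in\{1,\dots,m\}$. There is $s\in(0,1)^m$ such that $(\mathbf 1-s)\cdot X+s\cdot Y\in Z$ and*

$$s_j=t,\qquad K^{-2}\frac t{1-t}\le\frac{s_i}{1-s_i}\le K^2\frac t{1-t}\quad(1\le i\le m).\tag{3.2}$$

*In particular, every $Z_j$ is convex.*

(b) *For $\bar X,X\in Z$, there is $\mu\in[K^{-2},K^2]^m$ with $\mu_1=1$ such that $\mu\cdot(X-\bar X)$ lies in the tangent cone of $Z$ at $\bar X$.*

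**Proof.** (a) The points $(\mathbf 1-s)\cdot X+s\cdot Y$ with $s$ satisfying (3.2) form a product $B$ of compact segments, some possibly reduced to points. Suppose that $B\cap Z=\varnothing$. Take $V$ from Lemma 3.1, with weights $d$ for $X$ and $d'$ for $Y$. Put

$$\alpha_i=(1-t)\frac{d_i}{d_j},\qquad \beta_i=t\,\frac{d'_i}{d'_j},\qquad b_i=\frac{\alpha_iX_i+\beta_iY_i}{\alpha_i+\beta_i}.$$

Then $b\in B$ and

$$\sum_i\alpha_i\langle V_i,b_i-X_i\rangle+\sum_i\beta_i\langle V_i,b_i-Y_i\rangle=0 .$$

Both sums are positive by (3.1), a contradiction.

(b) Apply (a) to $\bar X,X$ with $j=1$, and let $\mu$ be a cluster point of $s/t$ as $t\downarrow0$. ∎

The next lemma shows that points with a linear tangent cone always exist.

**Lemma 3.3** *Some nonempty relatively open subset of $Z$ is the graph of a Lipschitz map on an open subset of a coordinate subspace. By Rademacher's theorem this map is differentiable somewhere, and the tangent cone of $Z$ at the corresponding point is the graph of its derivative.*

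**Proof.** We may assume that $Z$ is not a single point. Fix orthonormal coordinates in each block. For a set $J$ of coordinates, let $X^J$ and $Z^J$ denote the projections to these coordinates, and let $J'$ be the complementary set. By Lemma 3.2(a), $Z^J$ has interior points for some nonempty $J$. Choose such a $J$ that is maximal under inclusion.

Take a cube of radius $2\delta>0$ in $Z^J$, and let $\Omega$ be the concentric open cube of radius $\delta$. Let $D$ be the diameter of $Z$ in the maximum norm, and put $\Lambda=K^2D/\delta$.

*Claim.* If $X\in Z$, $X^J\in\Omega$ and $x'\in\Omega$, then some $X'\in Z$ satisfies $X'^J=x'$ and $\|(X'-X)^{J'}\|_\infty\le\Lambda h$, where $h=\|x'-X^J\|_\infty$.

Suppose not. Then $h>0$, and Lemma 3.1 applies to

$$B=\{b:\ b^J=x',\ \|(b-X)^{J'}\|_\infty\le\Lambda h\}.$$

Put $\alpha=\|V^J\|_1$ and $\beta=\|V^{J'}\|_1$. Inequality (3.1) for $X$, with $b^{J'}=X^{J'}-\Lambda h\operatorname{sgn}V^{J'}$, gives $\Lambda\beta<K\alpha$. Next choose $Y\in Z$ with $Y^J=x'+\delta\operatorname{sgn}V^J$. Inequality (3.1) for $Y$, with $b^{J'}=X^{J'}$, gives $\delta\alpha<KD\beta$. Thus $\delta\Lambda\beta<K^2D\beta$, contrary to the choice of $\Lambda$. This proves the claim.

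It remains to show that each $x\in\Omega$ lies under only one solution. Suppose that $X,Y\in Z$ lie over $x$ and differ in a coordinate $\nu\notin J$. By the claim, over every $x'$ close to $x$ there are solutions close to $X$ and to $Y$. Apply Lemma 3.2(a) to these two solutions, with $j$ the block containing $\nu$. It shows that every intermediate value of coordinate $\nu$ is attained by a solution over $x'$. Hence $Z^{J\cup\{\nu\}}$ has interior points, contradicting maximality. ∎

The last lemma concerns subspaces only. It says that moving from a point outside $G$ toward a generic point increases $\rho$, even when the blocks move at different speeds.

**Lemma 3.4** *Let $T$ be tight and $u\in T\setminus G$. Let $\Sigma$ be the set of $w\in T$ for which there are $a,b\in(0,\infty)^m$ with*

$$e=a\cdot u+b\cdot w\in T,\qquad\rho(e)\le\rho(u).$$

*Then $\Sigma$ is a nowhere dense cone in $T$.*

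**Proof.** The set $\Sigma$ is a semialgebraic cone. Suppose it has interior points. By Proposition 2.2, on some nonempty open set we can choose $a$, $b$, and hence $e$, as $C^1$ functions of $w$. In this open set fix $w^0\in G$ with $r(u,w^0)=\rho(u)$. Put $L=L(u,w^0)$. Since $a$ is positive, $L=L(e(w^0),w^0)$.

Let $e':T\to T$ be the derivative of $e$ at $w^0$. For $h\in T$ we have $e'(h)\in b(w^0)\cdot h+L$, so

$$b(w^0)\cdot T+L=e'(T)+L\subset T+L.$$

Multiplication by $b(w^0)$ is invertible and preserves $L$. The two outer spaces therefore have the same dimension, and the inclusion is an equality. Consequently

$$e'(T)+(L\cap T)=T.\tag{3.3}$$

We have $r(e(w),w^0)\le\rho(e(w))\le\rho(u)$, with equality at $w=w^0$. Rank is lower semicontinuous, so $r(e(w),w^0)=\rho(u)$ for $w$ near $w^0$. For these $w$, the triples $(w,\alpha,\beta)\in T\times\mathbb R^m\times\mathbb R^m$ satisfying

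$$\Psi(w,\alpha,\beta):=\alpha\cdot e(w)+\beta\cdot w^0\in T$$

therefore form a $C^1$ vector bundle.

Consider the derivative of $\Psi$ on this bundle at $(w^0,\mathbf 1,0)$. Varying $w$ with $(\alpha,\beta)=(\mathbf 1,0)$ produces $e'(T)$. Varying $(\alpha,\beta)$ in the fiber produces $L\cap T$. By (3.3) the derivative is onto $T$, so the image of $\Psi$ contains a nonempty open subset of $T$.

Every $z$ in this image satisfies $L(z,w^0)\subset L(e(w),w^0)$ for some $w$. Hence $r(z,w^0)\le\rho(u)<2m-2$. But $w^0\in G$, so $r(z,w^0)=2m-2$ on a dense set of $z$. This contradiction and Proposition 2.2 prove the lemma. ∎

We can now show that one tight tangent space constrains the whole solution set.

**Theorem 3.1** *Let $F$ be a continuous $P_*$-mapping with constant $\gamma=K-1$ and bounded solution set $Z$. Suppose that the tangent cone of $Z$ at some $\bar X\in Z$ is a tight linear subspace $T$. Then*

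$$Z=\left\{\bar X+\operatorname{diag}\Big(\frac{u_1}{\ell_1(u)},\dots,\frac{u_m}{\ell_m(u)}\Big):\ u\in U\right\},\tag{3.4}$$

*where $U$ is a compact convex neighborhood of $0$ in $T$, and the $\ell_i$ are affine functions on $T$ with $\ell_1\equiv1$, $\ell_i(0)=1$ and $K^{-2}\le\ell_i\le K^2$ on $U$.*

**Proof.** We use only the compactness of $Z$ and the conclusions of Lemma 3.2, so we may translate $Z$ and assume $\bar X=0$. Call $(u,\mu)$ a *lift* of $X\in Z$ if

$$u=\mu\cdot X\in T,\qquad\mu\in[K^{-2},K^2]^m,\qquad\mu_1=1.$$

Every solution has a lift by Lemma 3.2(b). Let $C^\circ$ be the set of all lifts $(u,\mu)$ with $u\in G$. Its closure $C$ is compact. Put $\pi(u,\mu)=\mu^{-1}\cdot u$.

*Step 1. Every nonempty open cone $O\subset T$ contains the first component of an element of $C^\circ$.*

Take $w\in O\cap G$, and choose $X^\nu\in Z$ and $t_\nu\downarrow0$ with $X^\nu/t_\nu\to w$. Let $(u^\nu,\mu^\nu)$ be lifts of the $X^\nu$, and pass to a subsequence with $\mu^\nu\to\mu$. Then $\mu\cdot w\in T$, so $\mu=\mathbf 1$ by (2.3). Hence $u^\nu/t_\nu\to w$, and $u^\nu\in O\cap G$ for large $\nu$.

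*Step 2. $\pi(C)=Z$.*

It suffices to show that $\pi(C^\circ)$ is dense in $Z$. Let $X\in Z$ have a lift $(u,\mu)$ with $u\notin G$. By Lemma 3.4 and Step 1, some $Y\in Z$ has a lift $(w,\omega)$ with $w\notin\Sigma$. Lemma 3.2(a), with $t$ small, gives a solution $E=(\mathbf 1-s)\cdot X+s\cdot Y$ arbitrarily close to $X$. Any lift $(e,\eta)$ of $E$ satisfies

$$e=\frac{\eta(\mathbf 1-s)}{\mu}\cdot u+\frac{\eta s}{\omega}\cdot w.\tag{3.5}$$

Both coefficient vectors are positive, so $\rho(e)>\rho(u)$. After at most $2m-2$ such arbitrarily small moves we reach $\pi(C^\circ)$.

*Step 3. If $(u,\mu)$ and $(w,\omega)$ are lifts with $r(u,w)=2m-2$, then the segment between them lies in $C^\circ$.*

The endpoints lie in $C^\circ$ by definition. Let them be lifts of $X$ and $Y$. For $t\in(0,1)$, take $E$ from Lemma 3.2(a) with $s_1=t$, and let $(e,\eta)$ be a lift of $E$. By (2.2), both coefficient vectors in (3.5) are constant. Their first entries are $1-t$ and $t$. Hence $\eta(\mathbf 1-s)=(1-t)\mu$ and $\eta s=t\omega$, and so

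$$(e,\eta)=(1-t)(u,\mu)+t(w,\omega).$$

Since $L(e,w)=L(u,w)$, we also have $e\in G$.

*Step 4. $C$ is convex.*

Let $c=(u,\mu)$ and $c'=(u',\mu')$ lie in $C^\circ$. By Step 1 there is a lift $(w,\omega)$ with $r(u,w)=r(u',w)=2m-2$. By Step 3, the point $c_t=(1-t)c'+t(w,\omega)$ lies in $C^\circ$ for $t\in[0,1]$.

The rank $r(u,(1-t)u'+tw)$ equals $2m-2$ at $t=1$. Minors are polynomials in $t$, so it equals $2m-2$ for all but finitely many $t$. For those $t$, Step 3 gives $[c,c_t]\subset C^\circ$. Letting $t\downarrow0$ gives $[c,c']\subset C$. Taking limits in $c$ and $c'$ proves convexity.

*Step 5. $C$ is the graph of an affine map.*

Let $U$ be the projection of $C$ to $T$. It is compact and convex, and it contains $0$ because $0\in\pi(C)$. By Step 1 it lies in no closed half-space of $T$ whose boundary passes through $0$. Hence $0$ is an interior point of $U$.

Suppose that $(0,\mu)\in C$, and take any $(w,\omega)\in C^\circ$. As $t\downarrow0$,

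$$t^{-1}\pi\big((1-t)(0,\mu)+t(w,\omega)\big)\to\mu^{-1}\cdot w .$$

The limit lies in the tangent cone $T$, so $\mu=\mathbf 1$ by (2.3). Thus $(0,\mathbf 1)$ is the only point of $C$ over $0$.

A linear map carries the relative interior of a convex set onto the relative interior of its image. Therefore $(0,\mathbf 1)$ is a relative interior point of $C$, and the projection is injective on the affine hull of $C$. It follows that $C=\{(u,\ell(u)):u\in U\}$ with $\ell$ affine. Step 2 now gives (3.4). ∎

Under these hypotheses $Z$ has a rational parametrization, although $F$ is only continuous. Moreover, if $Z$ is convex near $\bar X$, then it is convex. Indeed, in that case $\ell(u)^{-1}\cdot u\in T$ for small $u$, and (2.3) forces $\ell\equiv\mathbf 1$.

The converse construction needs no coupling assumption.

**Theorem 3.2** *Every blockwise projective image $\pi(C)\subset S_+$ is the solution set of a strictly feasible SDCP with a Lipschitz $P_*$-mapping $F:\mathbb S\to\mathbb S$. One can take*

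$$K=1+\gamma=\max_{c\in C}\ \max_{i,j}\ \big(\ell_i(c)/\ell_j(c)\big)^2 .$$

**Proof.** Fix $X\in\mathbb S$. For $c,c'\in C$ put

$$h_c(c')=\sum_i\ell_i(c)\ell_i(c')\,\langle X_i-\pi_i(c),\ \pi_i(c')-\pi_i(c)\rangle .$$

We have $\ell_i(c')(\pi_i(c')-\pi_i(c))=A_i(c')-\ell_i(c')\pi_i(c)$. Hence $h_c$ is affine, vanishes at $c$, and has a gradient that depends continuously on $c$. By Proposition 2.1 there is $c\in C$ with $h_c\le0$ on $C$. Set $F(X)=X-\pi(c)$.

Let $c$ and $c'$ be any such choices for $X$ and $X'$, and put $d_i=\ell_i(c)\ell_i(c')$. All ratios $d_i/d_j$ are at most $K$. Adding the inequality for $X$ at $c'$ to the inequality for $X'$ at $c$ gives

$$\sum_i d_i\langle F_i(X)-F_i(X'),\ \pi_i(c)-\pi_i(c')\rangle\ge0 .$$

Equivalently,

$$\sum_i d_i\langle X_i-X_i',F_i(X)-F_i(X')\rangle\ \ge\ \sum_i d_i\|F_i(X)-F_i(X')\|^2.\tag{3.6}$$

Taking $X=X'$ shows that $F(X)$ does not depend on the choice of $c$. Inequality (3.6) also shows that $F$ is a $P_*$-mapping with constant $\gamma$. By the Cauchy–Schwarz inequality, it is Lipschitz with constant $\sqrt K$.

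If $X=\pi(c)$, then $h_c\equiv0$. Thus $F(X)=0$ and $X$ is a solution. Conversely, let $X$ be a solution and take $X'\in\pi(C)$. Each inner product on the left of (3.6) equals $-\langle X'_i,F_i(X)\rangle\le0$. Hence $F(X)=0$, that is, $X\in\pi(C)$.

Finally, $\pi(C)$ is bounded, so $F(\tau I)\succ0$ for large $\tau$, where $I$ is the identity matrix. ∎

Combining these results gives a characterization in which no tangent space appears.

**Theorem 3.3** *Let $Z\subset S_+$ be nonempty and compact. Join two distinct indices $i,j$ by an edge when*

$$\dim Z_{ij}\le\dim Z_i+\dim Z_j-2,\tag{3.7}$$

*and suppose that the resulting graph on $\{1,\dots,m\}$ is connected. Then the following are equivalent.*

(a) *$Z$ is the solution set of an SDCP with a continuous $P_*$-mapping.*

(b) *$Z$ is a blockwise projective image.*

(c) *$Z$ is the solution set of a strictly feasible SDCP with a Lipschitz $P_*$-mapping.*

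**Proof.** Theorem 3.2 gives (b)⇒(c), and (c)⇒(a) is immediate. Assume (a). Take a point $\bar X$ of differentiability from Lemma 3.3, with tangent space $T$. By Theorem 3.1 it is enough to show that $T$ is tight.

Lemma 3.2(b) gives $Z_i-\bar X_i\subset T_i$, so $\dim Z_i\le\dim T_i$.

We also have $\dim T_{ij}\le\dim Z_{ij}$. To see this, let $k=\dim T_{ij}$. Restrict the parametrization from Lemma 3.3 to a suitable $k$-dimensional affine slice, project to blocks $i,j$, and apply a suitable linear map onto $\mathbb R^k$. The result is a continuous map between $k$-dimensional spaces with an invertible derivative at one point. By Brouwer's fixed point theorem its image has interior points. So a linear image of $Z_{ij}$ has dimension $k$.

For an edge $\{i,j\}$, it follows from (3.7) that $T_{ij}$ has codimension at least two in $T_i\times T_j$. Hence there are linear maps $Q:T_i\to\mathbb R^2$ and $Q':T_j\to\mathbb R^2$ such that $(x,y)\mapsto Qx-Q'y$ is onto and

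$$Qu_i=Q'u_j\qquad(u\in T).$$

This identity shows that $Q$ and $Q'$ have the same range, so both are onto. For generic $u,w\in T$, the vectors $Qu_i$ and $Qw_i$ are therefore linearly independent, for all edges simultaneously.

For such $u,w$, suppose that $a\cdot u+b\cdot w\in T$. On every edge,

$$(a_i-a_j)Qu_i+(b_i-b_j)Qw_i=0,$$

so $a_i=a_j$ and $b_i=b_j$. The graph is connected, so $a$ and $b$ are constant. Thus $T$ is tight. ∎

For example, let $m=2$, $n_1=n_2\ge2$ and $\varepsilon>0$. The set

$$\left\{\operatorname{diag}\Big(Y,\frac{Y}{1+\varepsilon\operatorname{tr}Y}\Big):\ Y\succeq0,\ \operatorname{tr}Y\le1\right\}$$

satisfies (3.7) and is not convex. By Theorem 3.2 it is a solution set with $\gamma=(1+\varepsilon)^2-1$. So the denominators in Theorem 3.3 are needed for every $\gamma>0$.

Our last result shows that the number $2$ in (3.7) cannot be lowered.

**Theorem 3.4** *Let $m=2$, with arbitrary block orders. For every $\gamma>0$ and each $q\in\{0,1\}$, there is a strictly feasible SDCP with a Lipschitz $P_*$-mapping of constant $\gamma$ whose solution set $Z$ is nonempty and compact, satisfies $\dim Z=\dim Z_1+\dim Z_2-q$, and is not a blockwise projective image.*

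**Proof.** Choose a continuous piecewise linear function $\psi:\mathbb R\to\mathbb R$ with slopes in $[1/K,K]$, with $\psi(0)=0$, with $\psi(t)=t$ for $t\ge1$, and with a corner in $(0,1)$. Put

$$\varphi(t)=\psi(t)+(1-q)\gamma\max(t-1,0).$$

The slopes of $\varphi$ also lie in $[1/K,K]$. Write $s=\operatorname{tr}X_1$ and $t=\operatorname{tr}X_2$, let $B=\{X\succeq0:s\le2,\ t\le2\}$, and define

$$g(X)=\max(s-\varphi(t),0)+\min(s-\psi(t),0),$$

$$F(X)=\operatorname{diag}\big(g(X)I_{n_1},-g(X)I_{n_2}\big)+H(X),\qquad H(X)=X-\Pi_B(X).$$

The mapping $F$ is Lipschitz.

Let $\Delta$ denote the difference of values at two points. If $\Delta g\neq0$, then one of $s-\varphi(t)$ and $s-\psi(t)$ changes strictly in the same direction as $g$. Hence $\Delta g\,(\Delta s-\sigma\Delta t)>0$ for some $\sigma\in[1/K,K]$. If $\Delta g=0$, take $\sigma=1$. With $d=(1,\sigma)$, the projection inequality gives

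$$\sum_i d_i\langle\Delta X_i,\Delta F_i\rangle\ge\Delta g\,(\Delta s-\sigma\Delta t)+\sum_i d_i\|\Delta H_i\|^2\ge0.\tag{3.8}$$

Thus $F$ is a $P_*$-mapping with constant $\gamma$.

Apply (3.8) to a solution $X$ and the point $0$, at which $g$ and $H$ vanish. The left side is zero, so $g(X)=0$ and $X\in B$. Conversely, $F$ vanishes at all such points. Therefore

$$Z=\{X\in B:\ \psi(t)\le s\le\varphi(t)\}.$$

Both projections $Z_i=B_i$ have full dimension. The set $Z$ is a piece of a Lipschitz hypersurface if $q=1$, and has interior points if $q=0$. This gives the stated dimension. For large $\tau$, the matrix $\operatorname{diag}(\tau I_{n_1}/n_1,\tau I_{n_2}/n_2)$ has $g=0$ and $H\succ0$, so the problem is strictly feasible.

Suppose that $Z=\pi(C)$ as in Definition 2.2. Join a preimage of $0$ to a preimage of a solution with $t=1$ by a segment in $C$. Along this segment $s$ and $t$ are fractional-linear functions of the parameter, $t$ runs monotonically over $[0,1]$, and $s=\psi(t)$. Hence $\psi$ is fractional-linear on $[0,1]$, which is impossible because it has a corner there. ∎

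## 4. Conclusion

A nonempty bounded solution set of a continuous $P_*$-SDCP has convex block projections and contains a relatively open Lipschitz graph. If one of its tangent spaces is tight, then the whole set is a blockwise projective image. Every such image in $S_+$ occurs for a strictly feasible problem. For two blocks, this determines all compact solution sets of codimension at least two in the product of their projections, and the description fails in codimensions zero and one.

For $m\ge3$, we have not decided whether the generic codimension bound $2m-2$ can be lowered. We have also not determined the least $\gamma$ with which a given set occurs.
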